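# Signal Detection in the Sherrington–Kirkpatrick Model: No Price for Multiplicity in the Spin Glass Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of an external field $\mu$ from one sample of the Ising model with Gaussian mean-field couplings. At inverse temperature $\beta\le1$, block signals have the same sharp detection constant as under independence, and for $\beta<1$ the minimax radius over all nonnegative fields is $n^{1/4}$. For every $\beta>1$ the radius drops to constant order. One test detects all nonnegative fields with $\sum_i\tanh^2\mu_i\to\infty$, whatever their support, and this condition is necessary even when $\mu$ is known. If $\beta$ is unknown, any radius much larger than $\sqrt{\log n}$ suffices. The proof shows that such a field moves the sample out of the pure states that carry the null distribution.

## 1. Introduction

Let $Q$ be a symmetric $n\times n$ matrix with zero diagonal and independent $N(0,1/n)$ entries above the diagonal. We observe $Q$ and one vector $X\in\{\pm1\}^n$ drawn from the Ising model
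$$
G_\mu(x)\propto\exp\Big(\frac\beta2x^\top Qx+\mu^\top x\Big).\tag{1.1}
$$
This is the Sherrington–Kirkpatrick (SK) model at inverse temperature $\beta\ge0$ in the field $\mu\in\mathbb R^n$. Write $\mathbb P_{\beta,\mu}$ for the joint law of $(Q,X)$, and measure the size of a field by
$$
\rho(\mu)=\Big(\sum_{i=1}^n\tanh^2\mu_i\Big)^{1/2}.
$$
We test $H_0:\mu=0$ against $H_1:\mu\in\Xi$. The structured alternative $\Xi(\mathcal C_s,A)$ consists of the fields whose support belongs to a class $\mathcal C_s$ of sets of size $s$ and whose nonzero entries are at least $A$. For every class $\mathcal C_s$ it is contained in
$$
\Xi(r)=\{\mu\in\mathbb R_+^n:\rho(\mu)\ge r\},\qquad r=\sqrt s\tanh A .
$$

For independent observations, not knowing the support is costly [1, 4]. With $N$ disjoint candidate sets one needs $\sqrt s\tanh A$ to exceed $\sqrt{2\log N}$. The papers [19, 11, 7] ask how dependence changes this cost. Bhattacharya, Mukherjee and Ray [7] found the sharp answer for mean-field ferromagnets. The constant $\sqrt2$ is unchanged at high temperature and becomes larger at low temperature. A critical ferromagnet does help with large sets, but in the Curie–Weiss model sets of size $c\log n$ cannot be detected consistently at any temperature or signal strength [11].

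The lower bounds in that line of work concern ferromagnetic couplings. We show that with couplings of both signs, low temperature has the opposite effect: the whole cost of not knowing the support disappears.

The risk of a possibly randomized test $T=T(Q,X)\in\{0,1\}$ is
$$
\mathrm{Risk}(T,\Xi)=\mathbb P_{\beta,0}(T=1)+\sup_{\mu\in\Xi}\mathbb P_{\beta,\mu}(T=0).\tag{1.2}
$$
As in regression with random design, the signal is arbitrary but is fixed before $Q$ is drawn. A sequence of tests is *asymptotically powerful* if its risk tends to $0$, and *asymptotically powerless* if the lower limit of its risk is at least $1$. Our results are as follows.

1. For every $\beta>1$, asymptotically powerful tests against $\Xi(r_n)$ exist as soon as $r_n\to\infty$. This is also necessary for a single known alternative (Theorem 1).
2. Without knowledge of $\beta>1$, the condition $r_n\gg\sqrt{\log n}$ suffices (Theorem 2).
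3. For $\beta\le1$ and fields up to a polynomial size, the model is asymptotically equivalent to independent spins (Theorem 4). In particular the constant $\sqrt2$ persists up to and including $\beta=1$ (Corollary 5).

Section 2 treats $\beta>1$ and Section 3 treats $\beta\le1$. Section 4 lists what remains open. The proofs are in Section 5.

### 1.1. Notation

The overlap of $x,y\in\mathbb R^n$ is $R(x,y)=x^\top y/n$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $a_n\ll b_n$ means $a_n/b_n\to0$. For a probability measure $G$ on $\{\pm1\}^n$, the bracket $\langle\cdot\rangle_G$ averages over independent samples $\sigma^1,\sigma^2,\dots$ from $G$, and $R_{ab}=R(\sigma^a,\sigma^b)$. We abbreviate $\langle\cdot\rangle_{G_\nu}$ to $\langle\cdot\rangle_\nu$. Constants $C$ do not depend on $n$ or on the field.

## 2. The Spin Glass Phase

The test checks how well the null model predicts $X$ from a few of its coordinates. Draw $i_1,\dots,i_\ell$ independently and uniformly from $\{1,\dots,n\}$, and put
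$$
\hat m=\big\langle\sigma\mid\sigma_{i_1}=X_{i_1},\dots,\sigma_{i_\ell}=X_{i_\ell}\big\rangle_0,\qquad V_\ell(\beta)=R(X,\hat m).
$$
Given $Q$ and the indices, $\hat m$ takes at most $2^\ell$ values, which we call the *predictors*. For $\varepsilon\in(0,1)$ let $z_n(\beta)=\sup\{z:\mathbb P_{\beta,0}(V_\ell(\beta)<z)\le\varepsilon\}$, and define
$$
T_{\ell,\varepsilon}=\mathbf 1\Big\{V_\ell(\beta)<z_n(\beta)\ \text{ or }\ \sum_iX_i>n^{2/3}\Big\}.
$$

**Theorem 1.**

**i.** *Let $\beta>1$ and $\varepsilon\in(0,1)$. There are finite $\ell$ and $r$, depending only on $\beta$ and $\varepsilon$, such that*
$$
\limsup_{n\to\infty}\mathrm{Risk}(T_{\ell,\varepsilon},\Xi(r))\le3\varepsilon .
$$
*Consequently, asymptotically powerful tests against $\Xi(r_n)$ exist whenever $r_n\to\infty$.*

**ii.** *Let $\beta\ge0$, $\mu\in\mathbb R^n$ and $\mathsf K=(1+\beta^2/2)\rho(\mu)^2$. Every test satisfies*
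$$
\mathrm{Risk}(T,\{\mu\})\ge\max\big\{1-\sqrt{\mathsf K/2},\ \tfrac12e^{-\mathsf K}\big\}.
$$

Thus, for $\beta>1$ and **every** nonempty class $\mathcal C_s$, the alternative $\Xi(\mathcal C_s,A)$ is consistently detectable if and only if $\sqrt s\tanh A\to\infty$. The complexity of the class plays no role. For example, a unit field on $\log\log n$ unknown sites is detectable. By Markov's inequality, for any priors on $\Xi(r_n)$ with $r_n\to\infty$, the Bayes risk conditional on $Q$ also tends to $0$ in probability.

The sum statistic is needed only for very large fields. The proof shows that $V_\ell$ alone handles fields of arbitrary signs with $1\ll\rho(\mu)^2\ll n$.

The predictors depend on $\beta$. The next result removes this dependence at a logarithmic cost that again does not involve the class of signals.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are tests $T_n$, not depending on $\beta$, such that for every $\beta>1$ and every $r_n\gg\sqrt{\log n}$,*
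$$
\limsup_{n\to\infty}\mathbb P_{\beta,0}(T_n=1)\le\varepsilon,\qquad\sup_{\mu\in\Xi(r_n)}\mathbb P_{\beta,\mu}(T_n=0)\to0 .
$$

Both theorems come from a statement about Gibbs measures. Let $q_*=q_*(\beta)$ be the largest point in the support of the zero-field Parisi measure, defined in Section 5.1. An *invariant list* is a finite set $\mathcal M\subset[-1,1]^n$, computed from $Q$ and independent randomness, such that $(OQO^\top,O\mathcal M)$ has the law of $(Q,\mathcal M)$ for every signed permutation matrix $O$. The predictors form an invariant list.

**Theorem 3.** *Let $\beta>1$.*

**i.** *For every $\theta>0$ there is $\ell_0=\ell_0(\beta,\theta)$ such that, if $\beta_n\to\beta$ and $\ell_0\le\ell_n\ll n$, then*
$$
\limsup_{n\to\infty}\mathbb E_{\beta_n,0}|V_{\ell_n}(\beta_n)-q_*|\le\theta .
$$

**ii.** *For every $\varepsilon>0$ there are $\delta,c>0$ with the following property. Let $\mu=\mu_n\in\mathbb R^n$ satisfy $1\ll\rho(\mu)^2\ll n$. Let $\mathcal M$ be an invariant list of at most $e^{c\rho(\mu)^2}$ vectors, each with $\|m\|^2\le(q_*+\delta)n$. Then*
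$$
\limsup_{n\to\infty}\mathbb P_{\beta,\mu}\big(R(X,m)\ge q_*-\delta\text{ for some }m\in\mathcal M\big)\le\varepsilon .
$$

So at zero field a bounded list of guesses nearly captures the pure state of the sample, while in a field of diverging size no such list does. For a uniform field $h$ the change occurs at $h\asymp n^{-1/2}$, the scale at which physicists study small-field chaos [2]. Chaos under changes of the field of constant order is studied rigorously in [9].

The reason for part ii is as follows. Put a small field $\pm h$, with a random sign, on a site of magnetization $b$. The log-partition function grows on average by about $h^2(1-b^2)/2$. Inside one pure state the average of $b^2$ is $q_*$. For the whole Gibbs measure it is smaller, because that measure is a mixture of states. Hence any state named in advance loses weight at an exponential rate in $\rho(\mu)^2$.

This gap between two susceptibilities is a classical prediction of Parisi's theory [17]. The work lies in proving it uniformly over all fields of subextensive size, including fields with large entries. One also cannot add the usual generic perturbation, since that would change the testing problem.

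Aronow and Lopatto [5] recently identified the limiting overlap structure of the unperturbed model. Part i is in line with their result, and we prove it directly. Part ii does not follow from a limit theorem at zero field, because the likelihood ratio is not tight. Our main tool is the interpolation bound of Guerra [14], in the form for coupled copies due to Talagrand [23] and Panchenko [21]. Related descriptions of the magnetizations inside a state appear in [10].

## 3. High and Critical Temperature

Define $\widetilde{\mathbb P}_{\beta,\mu}$ by its density $\prod_i(1+X_i\tanh\mu_i)$ with respect to $\mathbb P_{\beta,0}$. By sign symmetry, $X$ is uniform under $\mathbb P_{\beta,0}$. Hence under $\widetilde{\mathbb P}_{\beta,\mu}$ the $X_i$ are independent with means $\tanh\mu_i$, and the conditional law of $Q$ given $X$ does not depend on $\mu$. Every testing problem therefore has the same minimax risk in this family as at $\beta=0$.

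**Theorem 4.** *Suppose that $\beta<1$ and $r_n\ll n^{1/4}$, or that $\beta=1$ and $r_n\ll n^{1/6}$. Then*
$$
\sup_{\rho(\mu)\le r_n}d_{\rm TV}(\mathbb P_{\beta,\mu},\widetilde{\mathbb P}_{\beta,\mu})\to0 .
$$

**Corollary 5.**

**i.** *Let $\beta\le1$. Let $\mathcal C_s$ consist of $N$ disjoint sets, with $\log N\asymp\log n\ll s\ll n/\log n$, and suppose that $\sqrt s\tanh A/\sqrt{\log N}\to a<\infty$. Against $\{A\mathbf 1_S:S\in\mathcal C_s\}$, all tests are asymptotically powerless if $a<\sqrt2$, and asymptotically powerful tests exist if $a>\sqrt2$.*

**ii.** *Under the assumptions of Theorem 4, all tests are asymptotically powerless against $\Xi(r_n)$. For every $\beta$, asymptotically powerful tests exist if $r_n\gg n^{1/4}$.*

The minimax radius is therefore $n^{1/4}$ for $\beta<1$, lies between $n^{1/6}$ and $n^{1/4}$ at $\beta=1$, and is of order $1$ for $\beta>1$.

## 4. Discussions

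The results are information-theoretic. We do not know an efficient way to compute the predictors, nor whether any polynomial-time test attains the constant radius. We make no claim about a field chosen after inspecting $Q$, which could be aligned with the pure states of the null. Three further questions remain open: the exact radius at $\beta=1$, the need for the logarithm in Theorem 2, and fields of both signs with $\rho(\mu)^2\asymp n$.

## 5. Proofs of Main Results

### 5.1. Technical Preparations

Adding an independent $N(0,2/n)$ diagonal to $Q$ changes no Gibbs measure. We do so, except in the proofs of Theorems 2 and 4. Then $H(x)=\frac\beta2x^\top Qx$ satisfies
$$
\mathbb EH(x)H(y)=\frac{n\beta^2}2R(x,y)^2,\qquad x,y\in\mathbb R^n .
$$
The event $\{\|Q\|>3\}$ has exponentially small probability, and $\|Q\|$ has bounded moments. This event contributes $o(1)$ to the estimates below.

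For a probability measure $\zeta$ on $[0,1]$ put $\alpha(s)=\zeta([0,s])$. Let $B$ be a Brownian motion, and define $u$ and $Y$ by
$$
u_s+\tfrac{\beta^2}2(u_{xx}+\alpha u_x^2)=0,\quad u(1,x)=\log\cosh x,
$$
$$
dY_s=\beta^2\alpha(s)u_x(s,Y_s)\,ds+\beta\,dB_s,\quad Y_0=0 .
$$
Set $M_s=u_x(s,Y_s)$ and $\Gamma(s)=\mathbb EM_s^2$. We use four known facts.

**(P1)** (See [6, 15], collected in [16, Section 2].) The function $u(s,\cdot)$ is even and convex. The process $M$ is a martingale with $M_0=0$, $|M_s|\le1$ and $dM_s=\beta u_{xx}\,dB_s$. With derivatives evaluated at $(s,Y_s)$, for almost every $s$,
$$
\Gamma'=\beta^2\mathbb Eu_{xx}^2,\qquad(\mathbb Eu_{xx})'=-\alpha\Gamma',\qquad\Gamma''=\beta^4\mathbb E[u_{xxx}^2-2\alpha u_{xx}^3].
$$
The function $\Gamma$ is $C^1$. The objects $u$, $Y$ and $\Gamma'$ depend continuously on $\zeta$ in the weak topology. If $\alpha=a$ on $[s,s')$, then
$$
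u(s,x)=a^{-1}\log\mathbb E\exp\big(au(s',x+\beta B_{s'-s})\big),
$$
read as an expectation when $a=0$. Moreover, the law of $Y_{s'}$ given $Y_s=x$ is the Gaussian law reweighted by $e^{a(u(s',\cdot)-u(s,x))}$.

**(P2)** ([23, 6].) The free energy $n^{-1}\mathbb E\log\sum_xe^{H(x)}$ converges to the minimum of
$$
\mathcal P(\zeta)=\log2+u(0,0)-\frac{\beta^2}2\int_0^1s\alpha(s)\,ds .
$$
The minimizer is unique. It is called the Parisi measure, and from now on $\zeta$ denotes it.

**(P3)** ([15, Proposition 1.1].) On the support of $\zeta$, $\Gamma(q)=q$ and $\Gamma'(q)\le1$.

**(P4)** ([24, 6]; see also [16, Theorem 1.1].) For $\beta>1$, $\zeta$ is not a point mass.

Put $q_*=\max\operatorname{supp}\zeta$, $M_*=M_{q_*}$, and
$$
D(q)=\int(s-q)_+^2\,\zeta(ds),\qquad e(q)=\mathbb E[(M_1-M_q)Y_1].
$$
Then $\mathbb EM_*^2=q_*$ and $D>0$ on $[0,q_*)$. By (P4), $D(0)<q_*^2$. For a probability measure $G$ on $\{\pm1\}^n$ put
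$$
\kappa_p(G)=\frac1n\sum_i\langle\sigma_i\rangle_G^{2p},\qquad\Delta(G)=\frac1{n^2}\sum_{i,j}|\mathrm{Cov}_G(\sigma_i,\sigma_j)|,
$$
and write $R_{1\dots k}=n^{-1}\sum_i\sigma_i^1\cdots\sigma_i^k$. Expanding the sums gives, for $x\in\{\pm1\}^n$,
$$
\kappa_p(G)=\langle R_{1\dots2p}\rangle_G,\qquad\mathrm{Var}_G(R_{12})\le2\Delta(G),\qquad\big\langle R(\sigma^1-\sigma^2,x)^2\big\rangle_G\le2\Delta(G).\tag{5.1}
$$

The following lemmas are proved in Section 5.4. In Lemmas 1, 2, 5 and 6 we assume $\beta>1$.

**Lemma 1.** *We have $\Gamma(q)<q$ for $q\in(q_*,1]$. For all $q\in[0,1]$,*
$$
e(q)=\beta^2\Big[(1-q)^2-D(q)+(q-\Gamma(q))\int_q^1\alpha(s)\,ds\Big].
$$

**Lemma 2.** *For every $k\ge1$ and $\varepsilon>0$ there is $\delta\in(0,\varepsilon)$ such that, with probability tending to $1$, the following holds outside a set of $k$-tuples of $G_0^{\otimes k}$-measure at most $e^{-\delta n}$. If $q\in[0,1]$ and $|R_{ab}-q|\le\delta$ for all $a\ne b$, then*
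$$
|R_{1\dots k}-\mathbb EM_q^k|\le\varepsilon,\qquad\Big|\frac{H(\sigma^1)}n-\frac{e(0)}2\Big|\le\varepsilon,\qquad\Big|\frac{H(\sigma^1-\sigma^2)}n-e(q)\Big|\le\varepsilon .
$$
*The last inequality is omitted when $k=1$.*

For a function $w>0$ on $\{\pm1\}^n$, let $G^w_\nu$ be the probability measure proportional to $wG_\nu$.

**Lemma 3.** *Suppose that $\|Q\|\le3$ and that flipping one spin changes $\log w$ by at most $2$. For every set $I$ of sites, every pattern $\eta\in\{\pm1\}^I$ and every $\nu\in\mathbb R^n$,*
$$
G^w_0(\sigma_I=\eta)\ge e^{-C\sqrt{|I|n}},\qquad G^w_\nu\le e^{C\rho(\nu)\sqrt n}\,G_0^w .
$$

The next statement is a version of the pinning lemma of [18, 22].

**Lemma 4.** *Let $G$ be a possibly random measure and let $\sigma\sim G$. Let $G^{(l)}$ be the conditional law of $\sigma$ given its values at $l$ independent uniform sites. Then $\mathbb E\kappa_1(G^{(l)})$ is nondecreasing in $l$. For every $L\ge1$ there is $l<L$ with $\mathbb E\Delta(G^{(l)})\le L^{-1/2}$.*

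**Lemma 5.** *For every $p\ge1$ and $\varepsilon>0$ there is $\delta>0$ with the following property. Let $a_n=o(n)$. With probability tending to $1$, every probability measure $G\le e^{a_n}G_0$ satisfies:*

- *(a) $\langle(|R_{12}|-q_*)_+\rangle_G\le\varepsilon$ and $\langle|H(\sigma)/n-e(0)/2|\rangle_G\le\varepsilon$;*
- *(b) $\kappa_p(G)\le\mathbb EM_*^{2p}+\varepsilon$;*
- *(c) if $\kappa_1(G)\ge q_*-\delta$, then $\kappa_p(G)\ge\mathbb EM_*^{2p}-\varepsilon$.*

**Lemma 6.** *For all sufficiently small $\gamma>0$ and every $r_n\ll\sqrt n$,*
$$
\limsup_{n\to\infty}\sup_{\rho(\nu)\le r_n}\mathbb P\big(\kappa_1(G_\nu)>q_*-\gamma\big)\le\frac{C}{\log(1/\gamma)},
$$
*where $C$ depends only on $\beta$.*

**Lemma 7.** *Let $\beta\ge0$ and let the fields be deterministic.*

- *(a) If $\nu_i=0$, then $\langle\sigma_i\rangle_\nu=\tanh y$, where $y$ has a symmetric law and $\mathbb Ey^2\le\beta^2$.*
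- *(b) $|\mathbb E_{\beta,\mu}X_i|\le|\tanh\mu_i|$.*
- *(c) For every $\varepsilon>0$ there is $\theta>0$ such that, for all $n$ and $\mu\in\mathbb R^n_+$,*
$$
\mathbb P_{\beta,\mu}\Big(\sum_iX_i\ge\theta\rho(\mu)^2-\sqrt{n/\varepsilon}\Big)\ge1-2\varepsilon .
$$

### 5.2. Proof of Results in Section 2

#### 5.2.1. Proof of Theorem 3 i

We compute the energy of the difference of two samples from the same state in two ways.

Let $G$ be the zero-field Gibbs measure at $\beta_n$, with Hamiltonian $H_n=(\beta_n/\beta)H$. On $\{\|Q\|\le3\}$ we have $\max_x|H_n(x)-H(x)|=o(n)$. By Lemma 3,
$$
\text{every conditioning of $G$ on at most $\ell_n$ coordinates is bounded by }e^{o(n)}G_0 .\tag{5.2}
$$

Choose $l<\ell_0$ by Lemma 4, so that $\Delta=\Delta(G^{(l)})$ has mean at most $\ell_0^{-1/2}$. Draw $\sigma^1,\sigma^2$ independently from $G^{(l)}$, and put $d=\sigma^1-\sigma^2$ and $R=R_{12}$.

Given $Q$ and the pinned sites, a pair with common pattern $\eta$ has probability $e^{H_n(\sigma^1)+H_n(\sigma^2)}/(ZZ_\eta)$. Here $Z$ is the partition function and $Z_\eta$ is its restriction to the pattern $\eta$. Gaussian integration by parts gives
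$$
\mathbb E\frac{H_n(d)}n=\frac{\beta_n^2}2\,\mathbb E\big[R(d,\sigma^1)^2+R(d,\sigma^2)^2-R(d,\sigma^3)^2-R(d,\sigma^0)^2\big],
$$
where $\sigma^3\sim G^{(l)}$ and $\sigma^0\sim G$ are fresh samples. The first two terms equal $(1-R)^2$. By (5.1), the last two have mean at most $2\mathbb E\Delta$ each. Hence
$$
\mathbb E\,H(d)/n\ge\beta^2\,\mathbb E(1-R)^2-2\beta^2\ell_0^{-1/2}-o(1).\tag{5.3}
$$

Now fix $\varepsilon>0$ and take $\delta$ from Lemma 2 with $k=2$. Given $G^{(l)}$, the overlap $R$ has nonnegative mean. So (5.1) gives $\mathbb P(R<-\delta)\le2\ell_0^{-1/2}\delta^{-2}$.

On $\{R\ge-\delta\}$ apply Lemma 2 with $q=R_+$. By (5.2), its exceptional set has probability $o(1)$. Outside that set, $|q-\Gamma(q)|\le2\varepsilon$, and Lemma 1 gives
$$
H(d)/n\le\beta^2\big[(1-R)^2-D(R_+)\big]+C\varepsilon .
$$
Comparing with (5.3), we obtain
$$
\limsup_n\mathbb ED(R_+)\le C\varepsilon+C\ell_0^{-1/2}\delta^{-2}.
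$$
The function $D$ is nonincreasing, and it is positive on $[0,q_*)$. Taking $\varepsilon$ small and then $\ell_0$ large, we get $\liminf_n\mathbb ER\ge q_*-\theta$.

Write $V=V_{\ell_n}(\beta_n)$. By Lemma 4,
$$
\mathbb EV=\mathbb E\kappa_1(G^{(\ell_n)})\ge\mathbb E\kappa_1(G^{(l)})=\mathbb ER .
$$
Also, $V$ is a conditional mean of the overlap of two samples from $G^{(\ell_n)}$. Jensen's inequality, (5.2) and Lemma 5(a) therefore give $\mathbb E(V-q_*)_+\to0$. The claim follows from $|V-q_*|=q_*-V+2(V-q_*)_+$. $\square$

#### 5.2.2. Proof of Theorem 3 ii

Write $\rho=\rho(\mu)$. By invariance, the probability to be bounded is unchanged if $\mu$ is replaced by $O\mu$. We may therefore take $O$ uniformly random and independent of $(Q,\mathcal M)$.

Let $h_1\ge\dots\ge h_n$ be the numbers $|\mu_i|$, and put $t_j=\tanh h_j$. Let $\pi$ be a uniform permutation and let $\chi_1,\dots,\chi_n$ be independent fair signs. Let $\nu_j$ be the field equal to $\chi_lh_l$ at $\pi(l)$ for $l\le j$, and zero elsewhere. The sample is drawn from $G_{\nu_n}$. Let $\mathcal F_j$ be generated by $Q$, $\mathcal M$ and $(\pi(l),\chi_l)_{l\le j}$.

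For $m\in\mathcal M$ define
$$
w_m(x)=\exp\big(-n(q_*-\delta-R(x,m))_+\big)\in(0,1].
$$
It suffices to show that $\sum_m\langle w_m\rangle_{\nu_n}=o(1)$ on an event of probability at least $1-\varepsilon-o(1)$.

For $w=w_m$ or $w=1$, let $b_j^w$ be the mean of $\sigma_{\pi(j)}$ under $G^w_{\nu_{j-1}}$. Adding the $j$th field multiplies the corresponding partition function by $(1+\chi_jt_jb_j^w)\cosh h_j$. Therefore
$$
\langle w\rangle_{\nu_n}=\langle w\rangle_0\,e^{W^w-W^1},\qquad W^w=\sum_j\log(1+\chi_jt_jb_j^w).\tag{5.4}
$$
We compare $W^1$ and $W^{w_m}$ with
$$
\Lambda=\sum_{j}\sum_{p\le K}\frac{t_j^{2p}}{2p}\,\mathbb EM_*^{2p}.
$$
The constants are chosen in the order $\gamma,K,\delta,c$. By Lemma 6, fix $\gamma\in(0,1)$ such that, uniformly in $j$,
$$
\mathbb P\big(\kappa_1(G_{\nu_{j-1}})>q_*-\gamma\big)\le\varepsilon/4+o(1).\tag{5.5}
$$

**Step 1: the whole measure.** We show that, for a suitable $K$,
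$$
\mathbb P\big(W^1\ge-\Lambda+\gamma\rho^2/8\big)\ge1-\varepsilon-o(1).\tag{5.6}
$$
Write $b_j=b_j^1=\tanh y_j$. Lemma 7(a), applied conditionally on $\pi$ and $\chi$, gives $\mathbb Ey_j^2\le\beta^2$. We have
$$
W^1=\sum_j\chi_j\operatorname{artanh}(t_jb_j)-\sum_j\sum_{p\ge1}\frac{(t_jb_j)^{2p}}{2p}.
$$
The first sum is a martingale. Since $|\operatorname{artanh}(t_jb_j)|\le t_j|y_j|$, its variance is at most $\beta^2\rho^2$.

The terms with $p>K$ add up to at most $\sum_jt_j^2|y_j|\tanh^{2K}|y_j|$. For every $L>0$ this has mean at most $\rho^2(L\tanh^{2K}L+\beta^2/L)$. Fix $K$ so large that these terms exceed $\gamma\rho^2/16$ with probability at most $\varepsilon/2$.

For each $p\le K$ we claim that
$$
\sum_jt_j^{2p}\big(b_j^{2p}-\kappa_p(G_{\nu_{j-1}})\big)=o_{\mathbb P}(\rho^2).\tag{5.7}
$$
Fix $j$ and put $f_l=\langle\sigma_{\pi(l)}\rangle_{\nu_{j-1}}^{2p}-\kappa_p(G_{\nu_{j-1}})$. Then $|f_l|\le1$ and $\sum_lf_l=0$. The conditional mean $E_j=\mathbb E[f_j\mid\mathcal F_{j-1}]$ is the average of $f_l$ over $l\ge j$. The martingale part of (5.7) has variance at most $\rho^2$, so it remains to bound $\sum_jt_j^2\,\mathbb E|E_j|$.

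Let $j_0=\lceil\rho\sqrt n\rceil=o(n)$. For $j\le j_0$ we have $|E_j|\le j_0/(n-j_0)=o(1)$.

For $j>j_0$, note that $t_{j_0}^2\le\rho^2/j_0=o(1)$, so $h_{j_0}=o(1)$. Take distinct indices $l,l',k,k'>j_0$, and erase the fields, if any, at the four corresponding sites. This changes every magnetization by at most $4h_{j_0}$. After the erasure the four sites are exchangeable. Hence $\mathbb Ef_lf_{l'}=\mathbb Ef_kf_{k'}+o(1)$, uniformly in the indices. Averaging over $k,k'$ and using $\sum_kf_k=0$ gives $\mathbb Ef_lf_{l'}=o(1)$.

Thus $\mathbb EE_j^2\le o(1)+(n-j+1)^{-1}$, uniformly in $j$. Since $t_j$ is nonincreasing, Chebyshev's sum inequality gives $\sum_jt_j^2(n-j+1)^{-1/2}\le2\rho^2/\sqrt n$. This proves (5.7).

By Lemmas 3 and 5(b), with probability tending to $1$,
$$
\kappa_p(G_{\nu_{j-1}})\le\mathbb EM_*^{2p}+o(1)\qquad\text{for all $j$ and all }p\le K .
$$
By (5.5) and Markov's inequality, with probability at least $1-\varepsilon/2-o(1)$, the indices with $\kappa_1(G_{\nu_{j-1}})\le q_*-\gamma$ carry at least half of $\sum_jt_j^2$. On these events the terms with $p\le K$ add up to at most $\Lambda-\gamma\rho^2/4+o_{\mathbb P}(\rho^2)$. This proves (5.6).

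**Step 2: magnetizations near a listed vector.** Let $a_n=C\rho\sqrt n$ be the exponent in Lemma 3, so that $\rho^2\ll a_n\ll n$. Fix $m\in\mathcal M$ and put $w=w_m$.

If $\langle w\rangle_0\le e^{-2a_n}$, then $\langle w\rangle_{\nu_n}\le e^{-a_n}$. All such $m$ together contribute $o(1)$, so we discard them. For the remaining $m$, Lemma 3 gives
$$
G^w_\nu\le e^{3a_n}\,w\,G_0\qquad\text{whenever }\rho(\nu)\le\rho .
$$
Let $b\in[-1,1]^n$ be the mean vector of such a measure $G^w_\nu$. The set $\{R(x,m)<q_*-2\delta\}$ has $G_\nu^w$-measure at most $e^{3a_n-\delta n}$. Hence $R(b,m)\ge q_*-3\delta$ for large $n$.

We now work on the event, depending only on $Q$, on which Lemma 5 holds for the exponent $3a_n$ and the finitely many tolerances used below. Part (b) gives $\|b\|^2\le(q_*+\delta)n$. Since also $\|m\|^2\le(q_*+\delta)n$,
$$
\|b-m\|^2\le8\delta n,\qquad\kappa_1(G^w_\nu)=\|b\|^2/n\ge2R(b,m)-\|m\|^2/n\ge q_*-7\delta .
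$$

Put $\theta=\gamma/(64K)$. Choose $\delta$ so small that $2K\sqrt{8\delta/\theta}\le\theta$ and that Lemma 5(c) gives $\kappa_p(G^w_\nu)\ge\mathbb EM_*^{2p}-\theta$ for all $p\le K$. By Cauchy–Schwarz, on any set of at least $\theta n$ sites the averages of $b_i^{2p}$ and $m_i^{2p}$ differ by at most $\theta$. In particular,
$$
\frac1n\sum_im_i^{2p}\ge\mathbb EM_*^{2p}-2\theta .
$$

**Step 3: the restricted measure.** Condition on $(Q,\mathcal M)$. The vector $m$ is now fixed, so Hoeffding's inequality for sampling without replacement applies. Except with probability $Kne^{-2\theta^3n}$, for all $p\le K$ and $j\le(1-\theta)n$, the average of $m_i^{2p}$ over $\{\pi(j),\dots,\pi(n)\}$ is at least $\mathbb EM_*^{2p}-3\theta$. By Step 2, for these $j$,
$$
\mathbb E[(b_j^w)^{2p}\mid\mathcal F_{j-1}]\ge\mathbb EM_*^{2p}-4\theta .
$$
The remaining indices satisfy $\sum_{j>(1-\theta)n}t_j^2\le2\theta\rho^2$.

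Let $\phi$ be the Taylor polynomial of $\log(1+x)$ of degree $2K+1$. The degree is odd, so $\log(1+x)\le\phi(x)$ for $x>-1$. Put $\xi_j=\phi(\chi_jt_jb_j^w)$. Then $W^w\le\sum_j\xi_j$ and $|\xi_j|\le(2K+1)t_j$. The odd powers have conditional mean zero, so on the event above
$$
\sum_j\mathbb E[\xi_j\mid\mathcal F_{j-1}]\le-\Lambda+3K\theta\rho^2 .
$$
By the Azuma–Hoeffding inequality, the martingale part of $\sum_j\xi_j$ exceeds $\theta\rho^2$ with probability at most $e^{-c'\rho^2}$, where $c'=\theta^2/(2(2K+1)^2)$. Since $4K\theta=\gamma/16$,
$$
\mathbb P\big(W^w>-\Lambda+\gamma\rho^2/16\mid Q,\mathcal M\big)\le e^{-c'\rho^2}+Kne^{-2\theta^3n}.\tag{5.8}
$$

**Step 4: conclusion.** Take $0<c<\min(c',\gamma/16)$. Since $1\ll\rho^2\ll n$, the bounds (5.8) sum to $o(1)$ over $\mathcal M$. By (5.4) and (5.6), with probability at least $1-\varepsilon-o(1)$,
$$
\sum_{m\in\mathcal M}\langle w_m\rangle_{\nu_n}\le e^{c\rho^2}\big(e^{-\gamma\rho^2/16}+e^{-a_n}\big)\to0 .\qquad\square
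$$

#### 5.2.3. Proof of Theorem 1

**Part i.** Under the null $X$ is uniform, so the Type I error is at most $\varepsilon+o(1)$.

Take $\delta$ from Theorem 3 ii and $\ell=\ell_0(\beta,\varepsilon\delta/2)$. Theorem 3 i and Markov's inequality give $z_n(\beta)\ge q_*-\delta$ for large $n$.

Consider any sequence or subsequence of fields $\mu\in\mathbb R^n_+$ with $\rho(\mu)\to\infty$. Where $\rho(\mu)^2\ge n^{3/4}$, the sum statistic rejects with probability tending to $1$, by Lemma 7(c).

Where $\rho(\mu)^2<n^{3/4}$, let $\mathcal M$ consist of the predictors with $\|m\|^2\le(q_*+\delta)n$. This is an invariant list of size at most $2^\ell$. By Lemmas 3 and 5(b), it contains all predictors with probability tending to $1$. In that case acceptance forces $R(X,m)\ge q_*-\delta$ for some $m\in\mathcal M$. By Theorem 3 ii, the Type II error is at most $\varepsilon+o(1)$.

If no finite $r$ made the limiting worst-case Type II error over $\Xi(r)$ at most $2\varepsilon$, we could select a subsequence of fields contradicting this. That proves the first assertion. The second follows by letting $\varepsilon\to0$ slowly enough.

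**Part ii.** Put $t_i=\tanh\mu_i$. The likelihood ratio is
$$
\frac{d\mathbb P_{\beta,\mu}}{d\mathbb P_{\beta,0}}=\frac{\prod_i(1+t_iX_i)}{\mathcal W},\qquad\mathcal W=\Big\langle\prod_i(1+t_i\sigma_i)\Big\rangle_0 .\tag{5.9}
$$
By Lemma 7(b), $\mathbb E_{\beta,\mu}\log(1+t_iX_i)\le t_i^2$.

Adding the fields one at a time gives $\mathcal W=\prod_i(1+t_i\tanh y_i)$, with each $y_i$ as in Lemma 7(a). By symmetry and concavity,
$$
\mathbb E\log(1+t_i\tanh y_i)=\tfrac12\mathbb E\log(1-t_i^2\tanh^2y_i)\ge-t_i^2\,\mathbb E\log\cosh y_i\ge-t_i^2\beta^2/2 .
$$
Hence $\mathrm{KL}(\mathbb P_{\beta,\mu}\|\mathbb P_{\beta,0})\le\mathsf K$. The Pinsker and Bretagnolle–Huber inequalities finish the proof. $\square$

#### 5.2.4. Proof of Theorem 2

Here $Q$ has zero diagonal. Put $\ell=\lceil\log n\rceil$ and $g=QX$, and let
$$
\mathsf L(\beta')=\frac1n\sum_ig_i\big(X_i-\tanh(\beta'g_i)\big)
$$
be the pseudo-likelihood score. Call a point $\beta'$ of the grid $n^{-2}\mathbb Z\cap[1,n]$ *plausible* if $|\mathsf L(\beta')|\le n^{-1/4}$. The test accepts if and only if $\sum_iX_i\le n^{2/3}$ and $V_\ell(\beta')\ge z_n(\beta')$ for some plausible $\beta'$.

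**The score.** We follow [8, Lemma 1.2]. Let $F(X)=\sum_ig_i(X_i-\tanh(\beta g_i+\mu_i))$, and let $F_i$ be its value when $X_i$ is replaced by $0$. The $i$th summand has mean zero given $Q$ and the other spins. Hence
$$
\mathbb E[F^2\mid Q]\le2\,\mathbb E\Big[\sum_i|g_i||F-F_i|\,\Big|\,Q\Big].
$$
On $\{\|Q\|\le3\}$, Taylor's formula gives
$$
|F-F_i|\le|\partial_iF|+C\sum_jQ_{ij}^2(1+|g_j|).
$$
The vectors $g$ and $\nabla F$ have norm $O(\sqrt n)$, and the matrix $(Q_{ij}^2)$ has norm at most $9$. So $\mathbb E[F^2\mid Q]\le Cn$. Since $|\tanh(x+\mu_i)-\tanh x|\le2|\tanh\mu_i|$, under $\mathbb P_{\beta,\mu}$ we obtain
$$
\mathsf L(\beta)=O_{\mathbb P}\big((1+\rho(\mu))/\sqrt n\big),\tag{5.10}
$$
uniformly over bounded $\beta$.

**Type I error.** Let $\beta_n$ be the grid point nearest to $\beta$. Then $d_{\rm TV}(\mathbb P_{\beta,0},\mathbb P_{\beta_n,0})\to0$. Under $\mathbb P_{\beta_n,0}$, the point $\beta_n$ is plausible with probability tending to $1$, by (5.10). So the Type I error is at most $\varepsilon+o(1)$.

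**Type II error.** By Lemma 7(c) we may assume $\log n\ll\rho(\mu)^2\le n^{3/4}$. By Lemmas 3, 5(a) and 1,
$$
\frac1n\sum_i|g_i|\ge\frac{X^\top QX}n\to\beta(1-D(0))>0
$$
in probability. Also $\|g\|^2\le9n$ with probability tending to $1$. Hence a fixed positive fraction of the $|g_i|$ lie in a fixed compact subset of $(0,\infty)$.

It follows that, for each $\eta>0$, $|\mathsf L(\beta')-\mathsf L(\beta)|$ is bounded away from zero on $\{|\beta'-\beta|\ge\eta\}$. By (5.10), there is $\eta_n\to0$ such that, with probability tending to $1$, all plausible points lie within $\eta_n$ of $\beta$.

Theorem 3 i holds for every sequence $\beta_n\to\beta$. Therefore $z_n(\beta')\to q_*$ uniformly over $|\beta'-\beta|\le\eta_n$. The predictors of all grid points in this window form an invariant list of size $n^{O(1)}=e^{o(\rho(\mu)^2)}$. By (5.2) and Lemma 5(b), their squared norms are all at most $(q_*+o_{\mathbb P}(1))n$. Applying Theorem 3 ii as in the proof of Theorem 1, with an arbitrarily small error parameter, shows that the Type II error tends to $0$. $\square$

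### 5.3. Proof of Results in Section 3

#### 5.3.1. Proof of Theorem 4

By (5.9), the total variation distance equals $\frac12\mathbb E|\mathcal W-1|$. By sign symmetry $\mathbb E\mathcal W=1$. So it suffices to prove that $\mathcal W\to1$ in probability along any sequence with $\rho=\rho(\mu)\le r_n$.

Let $\Theta\ge0$ be a function of $Q$ that is invariant under signed permutations. Write $\sigma_S=\prod_{i\in S}\sigma_i$ and $t_S=\prod_{i\in S}t_i$. By symmetry, $\mathbb E[\Theta\langle\sigma_S\rangle_0\langle\sigma_{S'}\rangle_0]$ vanishes unless $S=S'$, and then equals a number $c_{|S|}\ge0$.

Expanding $R_{12}^k$ into nonnegative terms gives $\mathbb E[\Theta\langle R_{12}^k\rangle_0]\ge k!\binom nkn^{-k}c_k$. Maclaurin's inequality gives $\sum_{|S|=k}t_S^2\le\binom nk(\rho^2/n)^k$. Therefore
$$
\mathbb E[\Theta(\mathcal W-1)^2]=\sum_{S\ne\emptyset}t_S^2c_{|S|}\le\mathbb E\big[\Theta\langle e^{\rho^2R_{12}}-1\rangle_0\big].\tag{5.11}
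$$

For $\beta=1$ take $\Theta=1$. Du and Huang [12, Theorem 1.5(a)] prove that $\mathbb E\langle\exp(cn^{1/3}|R_{12}|)\rangle_0\le2$ for a universal $c>0$. By Jensen's inequality, (5.11) is at most $2^{\rho^2/(cn^{1/3})}-1\to0$.

For $\beta<1$ take $\Theta=(Z/\mathbb EZ)^2$, where $Z$ is the zero-field partition function. The right side of (5.11) equals
$$
e^{-\beta^2/2}\,\mathbb E\big[e^{\beta^2nR^2/2}(e^{\rho^2R}-1)\big],
$$
where $R$ is the average of $n$ independent fair signs. This tends to $0$, because $\sqrt nR$ is $1$-sub-Gaussian, $\beta<1$ and $\rho^2\ll\sqrt n$. Finally, $\log(Z/\mathbb EZ)$ converges in law to a Gaussian [3]. So $\mathcal W\to1$ in probability. $\square$

#### 5.3.2. Proof of Corollary 5

In part i we have $\rho(\mu)^2=O(\log n)$, so Theorem 4 reduces the problem to $\beta=0$. That case is contained in [7, Theorem 1], whose lower bound uses the uniform prior on these signals.

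For part ii, let $\mu=\mathbf 1_S$, where $S$ is a uniform set of size $s=\lceil2r_n^2\rceil+1$. Then $r_n^2\le\rho(\mu)^2\le s$, and Theorem 4 applies with radius $\sqrt s$. At $\beta=0$, with $S'$ an independent copy of $S$, the second moment of the mixture likelihood ratio is at most
$$
\mathbb E2^{|S\cap S'|}\le e^{s^2/n}\to1 .
$$
So all tests are asymptotically powerless. If $r_n\gg n^{1/4}$, the test that rejects when $\sum_iX_i>r_nn^{1/4}$ is asymptotically powerful by Lemma 7(c). $\square$

### 5.4. Proofs of the Technical Lemmas

**Proof of Lemma 1.** First replace $\zeta$ by a finitely supported measure on $[0,q_*]$. As in [16], write the density of $Y_s$ as $e^{\alpha(s)u(s,x)}r_s(x)$. By (P1), $r_s$ is obtained from a point mass at $0$ by Gaussian convolutions and by multiplications with the functions $e^{-\zeta(\{q\})u(q,\cdot)}$. Both operations preserve the class of even functions that are nonincreasing in $|x|$.

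For $s>q_*$ we have $\alpha(s)=1$ and $u(s,x)=\log\cosh x+\beta^2(1-s)/2$. Chebyshev's association inequality gives
$$
\frac{\mathbb E\operatorname{sech}^6Y_s}{\mathbb E\operatorname{sech}^4Y_s}=\frac{\int r_s\operatorname{sech}^5}{\int r_s\operatorname{sech}^3}\ge\frac{\int\operatorname{sech}^5}{\int\operatorname{sech}^3}=\frac34 .
$$
Hence
$$
\Gamma''(s)=\beta^4\,\mathbb E[4\operatorname{sech}^4Y_s-6\operatorname{sech}^6Y_s]\le-\tfrac{\beta^2}2\Gamma'(s),
$$
and so $\Gamma'(s)\le\Gamma'(q_*)e^{-\beta^2(s-q_*)/2}$. By continuity in $\zeta$, this last inequality holds for the Parisi measure. The first claim now follows from (P3).

Next, $\mathbb Eu_{xx}(1,Y_1)=1-\Gamma(1)$. So (P1) and (P3) give
$$
\mathbb Eu_{xx}(s,Y_s)=1-\Gamma(1)+\int_s^1\alpha\Gamma'=1-\alpha(s)\Gamma(s)-\int_{(s,1]}v\,\zeta(dv).
$$
By Itô's formula,
$$
\begin{aligned}
e(q)&=\beta^2\int_q^1\big[\mathbb Eu_{xx}(s,Y_s)+\alpha(s)(\Gamma(s)-\Gamma(q))\big]ds\\
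&=\beta^2\int_q^1\Big[1-q-\int_{(s,1]}(v-q)\,\zeta(dv)+\alpha(s)(q-\Gamma(q))\Big]ds .
\end{aligned}
$$
Fubini's theorem gives the stated formula. $\square$

**Proof of Lemma 2.** Fix $q\in[0,1]$, indices $a,b\le k$ that may be equal, and $\lambda\in[-1,1]^2$. Let $\mathcal D$ be the set of $k$-tuples whose pairwise overlaps are within $2\delta$ of $q$. We may assume it is nonempty. Put $\tau^b=\sigma^b+\lambda_2\sigma^a$ and $\tau^c=\sigma^c$ for $c\ne b$, and let
$$
Z(\lambda)=\sum_{\mathcal D}\exp\Big(\sum_cH(\tau^c)+n\lambda_1R_{1\dots k}\Big).
$$
Let $Y^1,\dots,Y^k$ be copies of $Y$ that agree up to time $q$ and are conditionally independent afterwards. Given these, let $S^1,\dots,S^k$ be independent signs with means $\tanh Y_1^c$. We claim that
$$
\frac1n\mathbb E\log Z(\lambda)\le k\mathcal P(\zeta)+\log\mathbb Ee^{\lambda_1S^1\cdots S^k+\lambda_2S^aY_1^b}+C(\delta^2+\lambda_2^2),\tag{5.12}
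$$
with $C=C(\beta,k)$. By continuity it suffices to prove this with $\zeta$ replaced by an arbitrary finitely supported measure.

*The cascade.* Let $0=s_0<\dots<s_J=1$ include $q$ and the atoms. Define the $k\times k$ matrices $\Pi_j$ and the numbers $x_j$ by
$$
\Pi_j=(s_j\wedge q)\mathbf 1\mathbf 1^\top+(s_j-q)_+I_k,\qquad x_j=\begin{cases}\alpha(s_j)/k,&s_j<q,\\ \alpha(s_j),&s_j\ge q.\end{cases}
$$
The $x_j$ are nondecreasing and lie in $[0,1]$. Let $(v_\omega)_{\omega\in\mathbb N^J}$ be the Ruelle probability cascade with parameters $x_0,\dots,x_{J-1}$. Ties and the values $0$ and $1$ are handled by continuity.

We use the basic property of the cascade [20, Theorem 2.9]. Let $F_J$ be a function of $J$ independent increments, and attach independent copies of these increments to the edges of the tree. Then
$$
\mathbb E\log\sum_\omega v_\omega e^{F_J(\omega)}=F_0,\qquad F_j=x_j^{-1}\log\mathbb E_je^{x_jF_{j+1}},
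$$
where $\mathbb E_j$ integrates the $(j+1)$th increment.

*The interpolation.* Let $z_i(\omega)\in\mathbb R^k$, $i\le n$, and $y(\omega)\in\mathbb R$ be independent centered Gaussian fields. When $\omega$ and $\omega'$ share exactly $j$ initial coordinates, their covariances are $\beta^2\Pi_j$ and $\frac{\beta^2}2\|\Pi_j\|_F^2$, respectively. Write $\tau_i=(\tau_i^c)_{c\le k}$ and
$$
H_t=\sqrt t\Big(\sum_cH(\tau^c)+\sqrt n\,y(\omega)\Big)+\sqrt{1-t}\sum_i\tau_i^\top z_i(\omega)+n\lambda_1R_{1\dots k}.
$$
Put $\varphi(t)=n^{-1}\mathbb E\log\sum_\omega v_\omega\sum_{\mathcal D}e^{H_t}$. Let $\mathbf R(\tau,\tau')$ be the $k\times k$ matrix of overlaps between two tuples. Gaussian integration by parts gives
$$
\varphi'(t)=\frac{\beta^2}4\mathbb E\big\langle\|\mathbf R(\tau,\tau)-\Pi_J\|_F^2-\|\mathbf R(\tau,\tau')-\Pi_{\omega\wedge\omega'}\|_F^2\big\rangle\le C(\delta^2+\lambda_2^2),
$$
where the bracket averages two samples of the interpolating measure. At $t=1$,
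$$
\varphi(1)-\frac1n\mathbb E\log Z(\lambda)=\frac{\beta^2}4\sum_{j<J}x_j\big(\|\Pi_{j+1}\|_F^2-\|\Pi_j\|_F^2\big)=\frac{k\beta^2}2\int_0^1s\alpha(s)\,ds .
$$

At $t=0$ we drop the constraint $\mathcal D$. The recursion then factorizes over sites, and $\varphi(0)\le F_0^\lambda$, where
$$
F_J^\lambda=\log\sum_{\sigma\in\{\pm1\}^k}\exp\big(\sigma^\top z+\lambda_2\sigma^az^b+\lambda_1\sigma^1\cdots\sigma^k\big).
$$
By (P1) and the choice of $x_j$, we have $F_j^0=\sum_c(\log2+u(s_j,z^c_{(j)}))$, where $z_{(j)}$ is the sum of the first $j$ increments. Moreover, the weights $e^{x_j(F^0_{j+1}-F^0_j)}$ turn the law of $(z_{(j)})_j$ into that of $(Y^1_{s_j},\dots,Y^k_{s_j})_j$.

Write $\widetilde{\mathbb E}_j$ for the reweighted expectations, and put $d_j=F_j^\lambda-F_j^0$. Since $x_j\le1$,
$$
d_j=x_j^{-1}\log\widetilde{\mathbb E}_je^{x_jd_{j+1}}\le\log\widetilde{\mathbb E}_je^{d_{j+1}}.
$$
Iterating bounds $d_0$ by the logarithmic term in (5.12). This proves (5.12).

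*Conclusion.* We have
$$
\sum_cH(\tau^c)=\sum_cH(\sigma^c)+\lambda_2\beta(\sigma^a)^\top Q\sigma^b+\lambda_2^2H(\sigma^a).
$$
Also $\mathbb E[S^1\cdots S^k]=\mathbb EM_q^k$ and $|Y_1-\beta B_1|\le\beta^2$. Put
$$
A_1=R_{1\dots k}-\mathbb EM_q^k,\qquad A_2=\frac\beta n(\sigma^a)^\top Q\sigma^b-\mathbb E[S^aY_1^b].
$$
By (5.12), (P2) and Gaussian concentration of log-partition functions, with probability tending to $1$,
$$
\big\langle\mathbf 1_{\mathcal D}\,e^{n(\lambda_1A_1+\lambda_2A_2)}\big\rangle_0\le\exp\big(Cn(\|\lambda\|^2+\delta^2)\big).
$$
Take one coordinate of $\lambda$ equal to $\pm\varepsilon/(32C)$ and the other equal to $0$, and take $\delta\le\varepsilon/(32C)$. Markov's inequality shows that the part of $\mathcal D$ on which $|A_1|$ or $|A_2|$ exceeds $\varepsilon/8$ has exponentially small measure. The rate does not depend on $q$ or $\delta$.

Finally, $\mathbb E[S^aY_1^b]$ equals $e(0)$ if $a=b$, and $\mathbb E[M_qY_1]=e(0)-e(q)$ otherwise. This identifies the two energies in the statement. All target values are continuous in $q$. A union bound over $a$, $b$ and a $\delta$-net of values of $q$ completes the proof for small enough $\delta$. $\square$

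**Proof of Lemma 3.** Changing the spins in $I$ changes $H+\log w$ by at most $2\beta\|Q\|\sqrt{|I|n}+2|I|$. There are $2^{|I|}$ patterns, so the first bound follows.

For the second, let $I=\{i:|\nu_i|>1\}$. Then $|I|\le2\rho(\nu)^2$ and $\sum_{i\notin I}|\nu_i|\le2\rho(\nu)\sqrt n$. Hence
$$
\frac{G^w_\nu(x)}{G^w_0(x)}=\frac{e^{\nu^\top x}}{\langle e^{\nu^\top\sigma}\rangle_{G_0^w}}\le\frac{e^{4\rho(\nu)\sqrt n}}{G_0^w(\sigma_I=\operatorname{sign}\nu_I)},
$$
and the first bound applies to the denominator. $\square$

**Proof of Lemma 4.** The conditional mean of $\sigma_i$ given the binary variable $\sigma_j$ is affine in $\sigma_j$. So revealing $\sigma_j$ raises the expected squared mean of $\sigma_i$ by $\mathrm{Cov}(\sigma_i,\sigma_j)^2/\mathrm{Var}(\sigma_j)$, read as $0$ if the variance vanishes. This is at least $\mathrm{Cov}(\sigma_i,\sigma_j)^2$. Hence
$$
\mathbb E\kappa_1(G^{(l+1)})-\mathbb E\kappa_1(G^{(l)})\ge\big(\mathbb E\Delta(G^{(l)})\big)^2 .
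$$
These increments sum to at most $1$. $\square$

**Proof of Lemma 5.** Since $G^{\otimes k}\le e^{ka_n}G_0^{\otimes k}$, the exceptional sets of Lemma 2 have $G^{\otimes k}$-measure $o(1)$, uniformly in $G$.

(a) The energy bound is the case $k=1$. With $k=2$ and $q=R_{12}\ge0$, Lemma 2 makes $|R_{12}-\Gamma(R_{12})|$ arbitrarily small outside an exceptional set. By Lemma 1 this excludes $R_{12}>q_*+\varepsilon/2$. Negative overlaps are covered by the symmetry of $G_0$ under $\sigma\mapsto-\sigma$.

For the other two parts, apply Lemma 2 with $k=2p$, together with (5.1) and Markov's inequality. They give $\eta>0$ such that, for all $q\in[0,1]$,
$$
\langle|R_{12}-q|\rangle_G\le\eta\quad\Longrightarrow\quad|\kappa_p(G)-\mathbb EM_q^{2p}|\le\varepsilon/2 .\tag{5.13}
$$

(c) By part (a),
$$
\langle|R_{12}-q_*|\rangle_G=q_*-\kappa_1(G)+2\langle(R_{12}-q_*)_+\rangle_G\le\delta+o(1).
$$
Take $\delta=\eta/2$ and apply (5.13).

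(b) Apply Lemma 4 to the fixed measure $G$. It writes $G$ as a mixture of at most $2^L$ conditional measures $G'$, over which $\Delta(G')$ has mean at most $L^{-1/2}$. The pieces of weight below $1/n$ have total weight $o(1)$. The others are bounded by $ne^{a_n}G_0$, so (a) and (5.13) apply to them.

For such a piece put $q=\min(\kappa_1(G'),q_*)$. By (5.1) and (a),
$$
\langle|R_{12}-q|\rangle_{G'}\le\sqrt{2\Delta(G')}+o(1).
$$
For $L$ large this is at most $\eta$, except on pieces of total weight at most $\varepsilon/4$. Since $M$ is a martingale, $\mathbb EM_q^{2p}\le\mathbb EM_*^{2p}$. The claim follows from (5.13) and the convexity of $G\mapsto\kappa_p(G)$. $\square$

**Proof of Lemma 6.** We use an identity of Ghirlanda–Guerra type [13]. Take any sequence of fields with $\rho(\nu)\le r_n$, and put $U=q_*^2-\langle R_{12}^2\rangle_\nu$. If $\kappa_1(G_\nu)>q_*-\gamma$, then $U<2\gamma$.

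Let $\psi$ be a smooth nonincreasing function that equals $1$ on $(-\infty,2\gamma]$, vanishes on $[\sqrt\gamma,\infty)$, and satisfies $|v\psi'(v)|\le C/\log(1/\gamma)$. Gaussian integration by parts gives
$$
\frac2{n\beta^2}\mathbb E[\psi(U)\langle H\rangle_\nu]=\mathbb E\big[\psi(U)(1-\langle R_{12}^2\rangle_\nu)\big]+2\,\mathbb E\big[|\psi'(U)|\big(\langle R_{12}^2R_{13}^2\rangle_\nu-\langle R_{12}^2\rangle_\nu^2\big)\big].
$$
By Lemmas 3, 5(a) and 1, the left side is $(1-D(0))\,\mathbb E\psi(U)+o(1)$. Lemma 5(a) also gives $\langle R_{12}^2R_{13}^2\rangle_\nu\le q_*^2\langle R_{12}^2\rangle_\nu$, up to an error that tends to $0$ in $L^1$. Therefore
$$
\mathbb E\big[\psi(U)(q_*^2-D(0)-U)\big]\le2\,\mathbb E|U\psi'(U)|+o(1)\le\frac{2C}{\log(1/\gamma)}+o(1).
$$
By (P4), $q_*^2-D(0)>0$. For small $\gamma$, the left side is at least $\frac12(q_*^2-D(0))\,\mathbb P(U<2\gamma)$. $\square$

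**Proof of Lemma 7.** (a) Let $\langle\cdot\rangle'$ be the Gibbs average of the system without site $i$, which does not depend on row $i$ of $Q$. With $g=\beta\sum_{j\ne i}Q_{ij}\sigma_j$,
$$
y=\tfrac12\log\big(\langle e^g\rangle'/\langle e^{-g}\rangle'\big).
$$
This is an odd, $\beta$-Lipschitz function of the standard Gaussian vector $(\sqrt nQ_{ij})_{j\ne i}$. The Gaussian Poincaré inequality gives the claim.

(b) Let $\nu$ be $\mu$ with its $i$th coordinate set to zero. Put $t=\tanh\mu_i$ and $b_i=\langle\sigma_i\rangle_\nu$. Let $F\ge0$ be a function of the other spins. Changing the sign of row and column $i$ of $Q$ preserves $\langle F\rangle_\nu$, and changes the signs of $b_i$ and $\langle\sigma_iF\rangle_\nu$. Averaging over this symmetry gives
$$
\mathbb E_{\beta,\mu}[X_iF]=\mathbb E\frac{\langle\sigma_iF\rangle_\nu+t\langle F\rangle_\nu}{1+tb_i}=t\,\mathbb E\frac{\langle(1-b_i\sigma_i)F\rangle_\nu}{1-t^2b_i^2}.\tag{5.14}
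$$
Taking $F=1$ proves (b).

(c) We have $\langle F\rangle_\mu\le2\langle F\rangle_\nu/(1+tb_i)\le4\langle F\rangle_\nu/(1-t^2b_i^2)$. For $t\ge0$, (5.14) therefore yields $\mathbb E_{\beta,\mu}[X_iF]\ge\frac t4\mathbb E_{\beta,\mu}[(1-|b_i|)F]$. Hence
$$
\mathbb E[X_i\mid X_1,\dots,X_{i-1}]\ge\tfrac14\xi_i\tanh\mu_i,\qquad\xi_i=\mathbb E\big[1-|b_i|\mid X_1,\dots,X_{i-1}\big].
$$
By the conditional Markov inequality, $\mathbb P(\xi_i\le8\theta)\le2\,\mathbb P(1-|b_i|\le16\theta)$. By (a), this is at most $\varepsilon/2$ for $\theta$ small enough. So, with probability at least $1-\varepsilon$,
$$
\tfrac14\sum_i\xi_i\tanh\mu_i\ge\theta\sum_i\tanh\mu_i\ge\theta\rho(\mu)^2 .
$$
The martingale part of $\sum_iX_i$ has variance at most $n$, and Chebyshev's inequality completes the proof. $\square$
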